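# How Far Can Per-Instance Privacy Be Leveraged? Tight Query Bounds for Unlearning from Final Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation a small per-instance privacy loss can save when unlearning from $T$ steps of noisy gradient descent, given only the final weights and a gradient oracle. On every instance, $\gamma T$ queries in expectation suffice to shift the one-sided privacy profile of the training run by $\ln\frac1{1-\gamma}$ and scale it by $1-\gamma$. Our main result is that no algorithm does better in the worst case, up to a small additive error. The lower bound concerns Gaussian privacy profiles and holds for high-dimensional, smooth, non-convex losses at step size about $1/L$, once $T$ exceeds a logarithmic threshold. The saving requires the direction of the forgotten point's gradient. On the same losses, an algorithm that sees only the retain set and that point's gradient norms does at most a factor of two better, in total variation and up to the same error, than plain retraining with probability $\gamma$.

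## 1 Introduction

An unlearning algorithm should reproduce the distribution of a model retrained without some data, at a fraction of the cost of retraining. Points that barely affect training ought to be cheap to remove. Sepahvand et al. (2025) make this precise for noisy fine-tuning, using the per-instance privacy loss $P(x,\alpha)$ of Thudi et al. (2024). Their Corollary 4.4 shows that

$$k\ \ge\ A_\alpha\ln\frac{B_\alpha P(x,4\alpha)+C_\alpha\varepsilon_{4\alpha-1}}{\delta-\varepsilon_{2\alpha-1}}$$

steps give Rényi error $\delta$. The constant $A_\alpha$ depends on the mixing rate, and the $\varepsilon$ terms measure how far $T$ steps of training are from stationarity. The bound says nothing about targets below $\varepsilon_{2\alpha-1}$. The authors suggest that privacy losses could guide better, adaptive algorithms.

In this work, we determine how far that program can go for smooth non-convex losses when nothing but the final weights is stored. Let $s^2$ be the sum over training of the point's squared gradient norms, in units of the noise, so that its order-$\alpha$ privacy loss is about $\alpha s^2/2$. Our contributions are the following.

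- **Unlearning without a floor.** Retraining with probability $\gamma$, using suitably tilted noise, shifts the privacy profile by $\ln\frac1{1-\gamma}$. This needs no convexity, smoothness or mixing (Theorem 4.1).
- **A matching lower bound.** No algorithm with $\gamma T$ expected queries does better, up to a small additive error. The hard losses are non-convex, with step size about $1/L$. They can realize any sequence of gradient norms that at most halves per step until it is negligible (Theorem 4.2).
- **The cost of Rényi unlearning.** For fixed $s\le1$, $\delta\to0$ and $T$ above a logarithmic threshold, the optimal worst-case expected cost is $T\big(1-e^{-(1+o(1))s\sqrt{2\ln(1/\delta)}}\big)$ (Corollary 4.3).
- **Gradient norms do not suffice.** In the same regime, an algorithm with the access of Sepahvand et al., namely the weights and the retain set, needs $(1-6\sqrt\delta/s)T$ expected queries. This holds even if it is given the privacy losses and can query the point's gradient norm anywhere.

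## 2 Related Work

**Unlearning.** The analysis of Sepahvand et al. (2025) builds on Langevin unlearning (Chien et al., 2024). Benarroch et al. (2026) obtain per-instance certificates when the gradient maps are contractive. For non-convex losses, Mu and Klabjan (2024) restart from a stored checkpoint. Ullah et al. (2021) unlearn exactly, at small expected cost, by coupling a stored training run with a run on the retain set. Theirs is the closest algorithm to ours, which stores nothing beyond the weights and is approximate.

The closest lower bounds are those of Van Waerebeke et al. (2025, 2026). They study the stochastic gradient complexity of reaching a target risk on strongly convex losses, and show that forget set gradients give an asymptotic advantage there. Our bounds concern non-convex losses and exact gradients, and they give the tradeoff between cost and error with its leading constant.

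**Per-Instance Differential Privacy.** Thudi et al. (2024, Thm. 3.3) bound the Rényi divergence between whole training runs on two fixed datasets. Steinke et al. (2024) and Annamalai (2024) construct losses whose last iterate leaks as much as the whole run. Our construction has that property too. In addition, it makes the last iterate costly to interpret or to alter.

We borrow three ideas. Writing a distribution as a mixture of its neighbor and a residual is standard in differential privacy (e.g., Kairouz et al., 2015). Sampling such a residual one step at a time appears in speculative decoding (Sun et al., 2024). Chains that reveal one hidden direction per query are standard in optimization lower bounds (e.g., Carmon et al., 2020).

## 3 Preliminaries and Problem Setup

For $\varepsilon\ge0$, the one-sided *privacy profile* of $\mu$ relative to $\nu$ is

$$H_\varepsilon(\mu\|\nu)=\sup_B\{\mu(B)-e^\varepsilon\nu(B)\}.$$

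When $\mu\ll\nu$, it equals $\mathbb E_\nu(d\mu/d\nu-e^\varepsilon)_+$. The value $H_0$ is the total variation distance. We write $\Phi$ for the standard normal distribution function and

$$\Gamma_s(\varepsilon)=H_\varepsilon\big(\mathcal N(s,1)\,\|\,\mathcal N(0,1)\big)=\mathbb E\,(1-e^{\varepsilon-Y})_+,\qquad Y\sim\mathcal N(s^2/2,s^2).$$

The Rényi divergence is $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\ln\mathbb E_\nu(d\mu/d\nu)^\alpha$.

### 3.1 Training and Unlearning in the Oracle Model

An *instance* consists of a retain loss $f$ and a forget loss $g$ on a closed convex domain $\mathcal W\subseteq\mathbb R^d$. Training starts from a data-independent $w_0$ and takes $T$ steps

$$\hat w_{t+1}=w_t-\nabla f(w_t)-\nabla g(w_t)+\xi_t,\qquad w_{t+1}=\Pi_{\mathcal W}(\hat w_{t+1}),\qquad \xi_t\sim\mathcal N(0,I).$$

Retraining omits $g$. We have rescaled the weights and losses so that the step size and noise level are $1$. Thus $\|\nabla g\|$ is the gradient norm divided by the noise level, and smoothness $1$ corresponds to step size $1/L$.

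Let $\mathsf P$ and $\mathsf Q$ be the laws of $(w_0,\hat w_1,\dots,\hat w_T)$ under training and retraining, and put $R_\beta=D_\beta(\mathsf P\|\mathsf Q)$. This is the divergence that per-instance privacy accounting is built to bound. Let $\nu$ be the law of the retrained weights.

**Definition 3.1 (Unlearner).** An *unlearner* is a randomized algorithm that receives the trained weights $w_T$, queries points of $\mathcal W$ adaptively, and outputs weights. Each query returns the values and gradients of $f$ and $g$. A *retain-only* unlearner receives just $f$, $\nabla f$ and $\|\nabla g\|$. An unlearner has *budget* $\gamma$ if it makes at most $\gamma T$ queries in expectation on each instance under consideration.

The unlearner knows $T$, $\mathcal W$, the initialization and the class of instances. Computation other than queries is free. We write $\mu$ for the law of its output and set

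$$\Delta=\ln\frac1{1-\gamma}.$$

As in Sepahvand et al. (2025), it *$(\alpha,\delta)$-Rényi unlearns* if $D_\alpha(\mu\|\nu)\le\delta$.

## 4 Per-Instance Unlearning Cost Analysis

### 4.1 Tilted Retraining

Fix $\gamma\in(0,1)$ and let $\lambda=1-\gamma$. With probability $\lambda$, return $w_T$ unchanged. Otherwise, start from a fresh $w_0$ with $L_0=1$, and do the following for $t=0,\dots,T-1$.

1. Query $w_t$. Put $\theta_t=-\nabla g(w_t)$ and $\ell_t(\xi)=\exp(\langle\theta_t,\xi\rangle-\|\theta_t\|^2/2)$.
2. Draw $\xi$ from $\mathcal N(0,I)$ reweighted by $(1-\lambda L_t\ell_t(\xi))_+$.
3. Set $\hat w_{t+1}=w_t-\nabla f(w_t)+\xi$, project, and set $L_{t+1}=L_t\ell_t(\xi)$.

Return the last iterate. This occasional run avoids the trajectories that the forget set makes more likely, which compensates for the times when the model is left alone.

**Theorem 4.1.** *Tilted retraining has budget $\gamma$. On every instance, for all $\varepsilon\ge0$ and $\beta>\alpha>1$,*

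$$H_\varepsilon(\mu\|\nu)\le(1-\gamma)\,H_{\varepsilon+\Delta}(\mathsf P\|\mathsf Q),\qquad D_\alpha(\mu\|\nu)\le\frac{e^{-\beta\Delta+(\beta-1)R_\beta}}{e\,(\beta-\alpha)} .$$

The proof is in Appendix A.1. In particular, for any $\delta<1$ and $\beta\ge\alpha+1$, an expected $T\big(R_\beta+\beta^{-1}\ln\frac1\delta\big)$ queries give Rényi error $\delta$. Any upper bound on $R_\beta$ may be used in its place. The loss $g$ may be the sum over an arbitrary forget set.

### 4.2 A Matching Lower Bound

Let $\zeta\in(0,1)$. A sequence $a_0,\dots,a_{T-2}>0$, $a_{T-1}=0$, with $s^2=\sum_ta_t^2$, is *$\zeta$-admissible* if

$$a_{t-1}\le2a_t\quad(1\le t\le T-2),\qquad a_{T-2}\le s\Big(\frac{\zeta}{2T(1+s)}\Big)^{C_0}.$$

Here $C_0$ is a universal constant. For example, the sequence may be constant until it starts halving in the last $O(\log(T(1+s)/\zeta))$ steps. Admissible sequences exist for a given $s$ whenever $T\ge2+C_0\log_2(2T(1+s)/\zeta)$.

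**Theorem 4.2.** *For every $\zeta$-admissible sequence there is a finite family of instances on a common compact domain, of dimension $\mathrm{poly}(T,1+s,1/\zeta)$, with the following properties.*

**(a)** *In each instance, $f$ and $f+g$ are $(1+\zeta)$-smooth. With probability at least $1-\zeta$, training has $\|\nabla g(w_t)\|=a_t$ for all $t<T$. Moreover,*

$$H_\varepsilon(\mathsf P\|\mathsf Q)\le\Gamma_s(\varepsilon)+\zeta\quad(\varepsilon\ge0),\qquad R_\beta\le\beta s^2/2+\zeta\quad(2\le\beta\le1/\zeta).$$

**(b)** *For every unlearner with budget $\gamma<1$ and every $\varepsilon\ge0$, some instance has*

$$H_\varepsilon(\mu\|\nu)\ \ge\ (1-\gamma)\,\Gamma_s(\varepsilon+\Delta)-e^\varepsilon\zeta .$$

**(c)** *For every retain-only unlearner with budget $\gamma<1$, some instance has*

$$H_0(\mu\|\nu)\ \ge\ (1-\gamma)\big(\Phi(s)-\tfrac12\big)-\zeta .$$

**(d)** *If an unlearner never makes more than $T-1$ queries, then (b) holds with $\gamma=0$.*

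The construction is in Section 5 and the proof is in Appendix A.2. The Lipschitz constants are polynomial in $T$, $1+s$, $1/\zeta$ and $s/\min_{t\le T-2}a_t$. All instances in the family have identical privacy losses, so these can be given to the unlearner for free.

By Theorem 4.1 and parts (a) and (b), the optimal worst-case error at budget $\gamma$ is

$$(1-\gamma)\,\Gamma_s\Big(\varepsilon+\ln\frac1{1-\gamma}\Big)\ \pm\ e^\varepsilon\zeta .$$

One algorithm attains this value for all $\varepsilon$ at once.

Part (c) is also nearly attained. Plain retraining with probability $\gamma$ has total variation error at most $(1-\gamma)(2\Phi(s/2)-1)+\zeta$. The ratio of $\Phi(s)-\frac12$ to $2\Phi(s/2)-1$ is always at least $\frac12$, and it tends to $1$ as $s\to0$.

Part (d) bears on the floor in the bound of Sepahvand et al. On these instances, no procedure with a fixed number $k<T$ of steps guarantees a better profile than leaving the model untouched, up to the $\zeta$ terms.

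### 4.3 Rényi Unlearning

**Corollary 4.3.** *Let $\alpha>1$, $0<s\le1$ and $0<\delta\le s^2$. Suppose that $\sqrt{2\ln(1/\delta)}\ge(\alpha+1)s$ and $T\ge2+C_0\log_2(4T/\delta)$. Consider all instances in which $f$ and $f+g$ are $(1+\delta)$-smooth and $R_\beta\le\beta s^2/2+\delta$ for $2\le\beta\le1/\delta$. To $(\alpha,\delta)$-Rényi unlearn on all of them:*

1. *the budget with $\Delta=s\sqrt{2\ln(1/\delta)}$ is sufficient;*
2. *a budget with $\Delta\ge s\big(\sqrt{2\ln(s^2/\delta)}-4\big)$ is necessary;*
3. *for a retain-only unlearner, $\gamma\ge1-6\sqrt\delta/s$ is necessary.*

The proof is in Appendix A.3. As an example, take $\delta=s^4$ and let $s\to0$. With forget gradients, the optimal fraction of training to repeat is $\Theta(s\sqrt{\ln(1/s)})$. Without them, it is $1-O(s)$.

### 4.4 Limitations

The lower bound is a worst-case statement about non-convex losses at step size about $1/L$. It does not cover convex losses, much smaller steps, stored checkpoints, or training assumed to be close to stationarity.

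The upper bound controls the expected cost of a single request. Like the definition of Sepahvand et al., it constrains only the marginal law of the output. It makes no promise against an observer who also saw the original weights.

## 5 Methodology: Constructing the Hard Instances

The weights are $w=(z,v)$ with $v=(S,y,o)$. The scalar $z$ is a clock, and the scalar $S$ accumulates the influence of the forget point. The vector $y=(y^0,\dots,y^{T-1})\in(\mathbb R^N)^T$ follows a secret chain. The last step uses the end of the chain to write a secret code for $S$ into $o\in\mathbb R^N$, and it erases $S$ and $y$. Producing any other valid code then takes $T$ queries.

**Parameters.** Let $\kappa=\zeta/20$, $M=\lceil T/\kappa\rceil$ and $h=\kappa/M$. The set of *labels* is

$$\mathcal J=\{j\in h(\mathbb Z+\tfrac12):|j|\le s+1/\kappa+1\}.$$

For a large universal constant $C_1\ge10$, put

$$K=16(C_1/\kappa)^2,\qquad N=\lceil(|\mathcal J|+TK)/\kappa\rceil+1,\qquad d=2+(T+1)N,$$

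$$r=4\sqrt{Td/\kappa},\qquad \rho=C_1r/\kappa,\qquad V=s/a_{T-2}.$$

The quantity $2|\mathcal J|\rho/\kappa$ is polynomial in $T$, $1+s$ and $1/\zeta$. We fix $C_0$ so that admissibility implies

$$V\ge2|\mathcal J|\rho/\kappa. \tag{1}$$

The clock speed $\Lambda\ge Tr$ is chosen last, in Appendix A.2.

**Cutoffs.** We use the following $C^\infty$ functions.

- The function $\varphi:\mathbb R\to[0,1]$ is fixed. It equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- The function $\psi$ vanishes on $(-\infty,r]$, has $\psi'=\rho$ on $[\rho-r,\infty)$, and satisfies $0\le\psi''\le1+\kappa/2$. It exists because $r/\rho\le\kappa/10$.
- For $j\in\mathcal J$, the function $\chi_j:\mathbb R\to[0,1]$ is supported in the open interval of length $Vh$ centered at $Vj$. It equals $1$ on the *core* of that interval, which is what remains after removing length $\rho$ at each end. The $\chi_j$ are translates of one even function, with $|\chi_j'|=O(1/\rho)$ and $|\chi_j''|=O(1/\rho^2)$. This is possible because (1) gives $Vh\ge4\rho$.

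**Losses.** An instance is specified by

- a sign $b\in\{\pm1\}$;
- *keys* $u_1,\dots,u_{T-1}$, where $u_t$ is a standard basis vector of the block $y^t$;
- distinct *tags* $c_j\in[N]$, one for each $j\in\mathcal J$.

Let $u_0$ be a fixed basis vector of the block $y^0$, and let $a_{-1}=0$. Define

$$F_t(v)=\frac{a_{t-1}}{2a_t}S^2+\psi(\langle y,u_t+u_{t+1}\rangle)\qquad(0\le t\le T-2),$$

$$F_{T-1}(v)=r\,\varphi\big(\langle y,u_{T-1}\rangle/\rho-1\big)\sum_{j\in\mathcal J}\chi_j(S)\,o_{c_j},$$

$$f(w)=-\Lambda z+\tfrac12\|v\|^2-\sum_{t=0}^{T-1}\varphi(z/\Lambda-t)F_t(v),\qquad g(w)=-bS\sum_{t=0}^{T-1}a_t\,\varphi(z/\Lambda-t).$$

The domain is the product of the sets

$$-\Lambda\le z\le(T+1)\Lambda,\qquad |S|\le\frac{s(s+Tr)}{\min_{t\le T-2}a_t},\qquad\|y\|\le2\rho,\qquad\|o\|\le2r.$$

Training starts at $w_0=(0,0,\rho u_0,0)$. To obtain a dataset, split $f$ evenly among the retained points and give $g$ to the point being deleted.

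Any two instances differ by a signed permutation of coordinates that preserves $w_0$ and the domain. This is why their privacy losses agree.

## 6 Conclusion

For smooth non-convex training at step size about $1/L$, with only the final weights stored, the per-instance privacy profile gives the worst-case expected cost of unlearning. Repeating a fraction $\gamma$ of training shifts a Gaussian profile by $\ln\frac1{1-\gamma}$, and no algorithm can guarantee more, up to a small additive error. The privacy loss alone does not let an algorithm realize this saving, since the direction of the forget gradient is also needed. The corresponding tradeoff for much smaller step sizes is left open.

## Impact Statement

This work is theoretical. Tilted retraining often returns the original model, so practitioners should check that a guarantee about marginal distributions meets their deletion requirements.

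## A Proofs

### A.1 Theorem 4.1

The algorithm makes $T$ queries with probability $\gamma$ and none otherwise, so its budget is $\gamma$.

The variable $L_t$ is the density of $\mathsf P$ with respect to $\mathsf Q$ on the first $t$ steps. It is therefore a $\mathsf Q$-martingale. Put $m_t=(1-\lambda L_t)_+$, so that $m_0=\gamma$. By Jensen's inequality, the normalizing constant in step 2 satisfies

$$n_t:=\mathbb E_{\mathsf Q}[m_{t+1}\mid\text{first }t\text{ steps}]\ge m_t .$$

Step 2 only selects noise with $m_{t+1}>0$. Hence $n_t>0$ throughout the run, and the run is well defined. Its density with respect to $\mathsf Q$ on the first $t$ steps is

$$X_t=\prod_{i<t}\frac{m_{i+1}}{n_i}\le\frac{m_t}{\gamma}.$$

The output is thus the last iterate of a trajectory whose density with respect to $\mathsf Q$ is

$$U=\lambda L_T+\gamma X_T\le\lambda L_T+(1-\lambda L_T)_+=\max\{1,\lambda L_T\}.$$

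For $\varepsilon\ge0$, data processing gives

$$H_\varepsilon(\mu\|\nu)\le\mathbb E_{\mathsf Q}(U-e^\varepsilon)_+\le\mathbb E_{\mathsf Q}(\lambda L_T-e^\varepsilon)_+=\lambda H_{\varepsilon+\Delta}(\mathsf P\|\mathsf Q).$$

For the Rényi bound, note that $U^\alpha-U\le0$ where $U\le1$. Where $U>1$,

$$U^\alpha-U\le(\alpha-1)U^\alpha\ln U\le\frac{(\alpha-1)(\lambda L_T)^\beta}{e(\beta-\alpha)}.$$

Since $\mathbb E_{\mathsf Q}U=1$, we have $D_\alpha(\mu\|\nu)\le\mathbb E_{\mathsf Q}[U^\alpha-U]/(\alpha-1)$. The claim follows from $\mathbb E_{\mathsf Q}L_T^\beta=e^{(\beta-1)R_\beta}$. ∎

*Implementation.* Step 2 can be done by rejection sampling, with no further queries. In a tilted run, step $t$ uses $\mathbb E_{\mathsf Q}[X_t/n_t]\le1/\gamma$ proposals in expectation. The whole algorithm therefore uses at most $T$ proposals in expectation.

*Minibatches.* Suppose a single forget point is Poisson sampled at rate $q$. Include the retained minibatches in the trajectory and replace $\ell_t$ by $1-q+q\ell_t$. The proof is unchanged.

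### A.2 Theorem 4.2

Superscripts on $\xi_t$ denote its coordinate blocks. Retraining corresponds to setting $b=0$.

#### Part (a)

*Smoothness.* For $t\le T-2$, the Hessian of $F_t$ is block diagonal. Its $S$ entry lies in $[0,2]$. Its $y$ block is $\psi''$ times $(u_t+u_{t+1})(u_t+u_{t+1})^\top$, whose eigenvalues lie in $[0,2+\kappa]$.

Locally, $F_{T-1}$ depends on only three coordinates, and its second derivatives are $O(r/\rho)$. Its Hessian therefore has norm at most $\kappa$ when $C_1$ is large.

At most one clock cutoff is nonzero at any point. So the $v$ block of $\nabla^2f$ has the form $I-\varphi\nabla^2F_t$ and has norm at most $1+\kappa$.

Every other entry of $\nabla^2f$, and every entry of $\nabla^2g$, is $\Lambda^{-1}$ or $\Lambda^{-2}$ times a quantity bounded independently of $\Lambda$. Choose $\Lambda$ so that these entries contribute at most $\kappa$ to each Hessian norm. Then $f$ and $f+g$ are $(1+3\kappa)$-smooth. We also take $\Lambda$ large enough that $\|\nabla g\|^2\le2s^2$ on the domain.

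*The clock.* If $|z_t-t\Lambda|\le\Lambda/4$, then the update before projection is

$$z_{t+1}=z_t+\Lambda+\xi_t^z,\qquad v_{t+1}=\nabla F_t(v_t)+ba_te_S+\xi^v_t. \tag{2}$$

Let $\mathcal C$ be the event that all partial sums of the $\xi_t^z$ have absolute value at most $\Lambda/4$. Projection acts on each block separately. So on $\mathcal C$, equation (2) applies at every step, and $-\nabla g(w_t)=ba_te_S$.

We have $\Pr(\mathcal C^c)\le2Te^{-\Lambda^2/(32T)}$. Enlarge $\Lambda$ so that

$$\Pr(\mathcal C^c)\le\zeta^2e^{-4s^2T/\zeta^2}.$$

This proves the claim about gradient norms. A value of $\Lambda$ polynomial in $T$, $1+s$, $1/\zeta$ and $s/\min_{t\le T-2}a_t$ meets all of these requirements.

*Privacy.* Under $\mathsf P$,

$$\ln L_T=\sum_t\big(\langle\theta_t,\xi_t\rangle+\|\theta_t\|^2/2\big).$$

On $\mathcal C$, this equals $Y=b\sum_ta_t\xi_t^S+s^2/2$, which has law $\mathcal N(s^2/2,s^2)$. Hence

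$$H_\varepsilon(\mathsf P\|\mathsf Q)=\mathbb E_{\mathsf P}(1-e^\varepsilon/L_T)_+\le\Gamma_s(\varepsilon)+\zeta .$$

Since $\|\theta_t\|^2\le2s^2$, conditioning one step at a time gives $\mathbb E_{\mathsf P}L_T^{2\beta-2}\le e^{4\beta^2s^2T}$. For $2\le\beta\le1/\zeta$, the Cauchy–Schwarz inequality yields

$$e^{(\beta-1)R_\beta}=\mathbb E_{\mathsf P}L_T^{\beta-1}\le e^{\beta(\beta-1)s^2/2}+\Pr(\mathcal C^c)^{1/2}e^{2\beta^2s^2T}\le e^{\beta(\beta-1)s^2/2}(1+\zeta).$$

Thus $R_\beta\le\beta s^2/2+\zeta$. ∎

#### The final weights

Let

$$Z=bs+\frac1s\sum_ta_t\xi_t^S\sim\mathcal N(bs,1),$$

and let $J$ be the label nearest to $Z$. Let $\mathcal G$ be the event that $\|\xi_t\|\le r/4$ for all $t$ and that $VZ$ lies in a core. For $c\in[N]$, put

$$w^\circ(c)=\Pi_{\mathcal W}\Big(T\Lambda+\sum_t\xi_t^z,\ \ (0,0,re_c)+\xi_{T-1}^v\Big).$$

Since $a_{T-1}=0$, the noise coordinates appearing in $w^\circ(c)$ are independent of $Z$.

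**Lemma A.1.** *For $b\in\{-1,0,1\}$, we have $\Pr(\mathcal G^c)\le3\kappa$. On $\mathcal G$, we have $w_T=w^\circ(c_J)$ and $|Z-J|\le h/2$.*

*Proof.* By Markov's inequality, the noise condition fails with probability at most $16Td/r^2=\kappa$. Also $\Pr(|Z|>s+1/\kappa)\le\kappa$. Within $[-s-1/\kappa,s+1/\kappa]$, the values of $Z$ that miss the cores have total length at most $2|\mathcal J|\rho/V$, which is at most $\kappa$ by (1). The density of $Z$ is at most $1$, so $\Pr(\mathcal G^c)\le3\kappa$.

Since $\Lambda\ge Tr$, the event $\mathcal G$ implies $\mathcal C$. On $\mathcal G$, induction with (2) gives, for $1\le t\le T-1$,

$$a_{t-1}S_t=\sum_{i<t}a_i(ba_i+\xi_i^S),\qquad y_t=\rho(u_{t-1}+u_t)+\xi^y_{t-1},\qquad o_t=\xi^o_{t-1}.$$

Indeed, for $0\le t\le T-2$ we have $\langle y_t,u_t+u_{t+1}\rangle\ge\rho-r$, where $\psi'=\rho$. These iterates all lie in the domain, so the projection is inactive.

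In particular, $S_{T-1}=VZ$ lies in the core for $J$, and $|\langle y_{T-1},u_{T-1}\rangle/\rho-1|<\frac14$. Therefore $\nabla F_{T-1}(v_{T-1})=(0,0,re_{c_J})$. One more application of (2) finishes the proof. ∎

#### What an unlearner can output

Say that $w$ *decodes to* the index of the largest coordinate of $o$, with ties going to the lowest index. On $\mathcal G$, the final weights decode to $c_J$. For a half-line $A\subset\mathbb R$ and a given instance, let

$$B_A=\{w:\ w\text{ does not decode to the tag of a label outside }A\}.$$

**Lemma A.2.** *Suppose that on every instance an unlearner makes at most $T$ queries in expectation, and makes $T$ or more with probability at most $\gamma$. Fix $b\in\{\pm1\}$, and draw the keys and tags uniformly. Then there is a sub-probability measure $\pi$ on $\mathcal J$, of mass $|\pi|\le\gamma+7\kappa$, such that for every half-line $A$,*

$$\mathbb E\,\mu(B_A)\ge(1-|\pi|)\,\mathcal N(bs,1)(A)+\pi(A)-9\kappa,\qquad \nu(B_A)\le\mathcal N(0,1)(A)+4\kappa .$$

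*The expectation is over the keys and tags. For a retain-only unlearner, $\pi$ does not depend on $b$.*

*Proof.* The bound on $\nu$ follows from Lemma A.1 with $b=0$, since $h\le\kappa$.

For the bound on $\mu$, independently draw the keys, the training noise, the unlearner's coins, and $|\mathcal J|+1$ distinct uniform tags $c_*$ and $(c_j)_{j\in\mathcal J}$. We compare two runs that use the same coins.

- The *ideal run* has input $w^\circ(c_*)$ and uses the oracle for the tags $(c_j)$. If it asks for more than $M$ queries, it is stopped and returns its input. This run is independent of $Z$.
- The *real run* uses the instance in which $c_J$ is replaced by $c_*$, and receives the weights trained on that instance. The modified tags are still uniform and independent of the noise, so this is a genuine run on a random instance.

A query *probes* a basis vector $u$ if $\langle y,u\rangle\ge r/2$. Since $\|y\|\le2\rho$, a query probes at most $16\rho^2/r^2=K$ vectors. A query *opens* the label $j$ if it probes $u_{T-1}$ and has $S\in\operatorname{supp}\chi_j$. Each query opens at most one label. If it does not open $j$, then the $j$th term of $F_{T-1}$ vanishes in a neighborhood of the query.

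*Step 1: the runs usually agree.* The ideal run opens at most $M$ labels and is independent of $Z$. So the probability that $\mathcal G$ holds and the ideal run opens $J$ is at most $Mh=\kappa$. The real run exceeds $M$ queries with probability at most $T/M\le\kappa$.

Outside these two events and $\mathcal G^c$, the runs have the same input by Lemma A.1. By induction on the queries, they then have the same queries, answers and output. The runs therefore agree with probability at least $1-5\kappa$.

*Step 2: opening a label takes $T$ queries.* Consider a truncated oracle that answers the $i$th query, for $i\le T-1$, after deleting $F_{T-1}$ and the $\psi$ terms of all $F_t$ with $t\ge i$. Its $i$th answer involves only the keys $u_0,\dots,u_i$.

Run the unlearner against this oracle on the ideal input. Its $i$th query is then independent of $u_i,\dots,u_{T-1}$, and so probes one of them with probability at most $K/N$. If it probes none of them, then all the deleted terms vanish near the query. In that case the truncated answer is the true one, and no label is opened.

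By a union bound, the ideal run opens a label within its first $T-1$ queries with probability at most $TK/N\le\kappa$. By Step 1, it makes $T$ or more queries with probability at most $\gamma+5\kappa$. Hence it opens some label with probability at most $\gamma+6\kappa$.

*Step 3: tags cannot be guessed.* Let $\pi(j)$ be the probability that the ideal output decodes to $c_j$. If no label is opened, the ideal run coincides with the run in which $F_{T-1}$ is deleted. Given $c_*$, the output of that run is independent of $(c_j)_{j\in\mathcal J}$. It therefore decodes to one of these tags with probability at most $|\mathcal J|/(N-1)\le\kappa$. Together with Step 2, this gives $|\pi|\le\gamma+7\kappa$.

*Step 4: the test.* Define $B_A$ using the tags of the real instance. The ideal output lies in $B_A$ on each of two disjoint events.

- It decodes to some $c_j$ with $j\in A$. This has probability $\pi(A)$.
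- It decodes to none of the $(c_j)_{j\in\mathcal J}$, and $J\in A$. By independence, this has probability $(1-|\pi|)\Pr(J\in A)$.

Lemma A.1 gives $\Pr(J\in A)\ge\mathcal N(bs,1)(A)-4\kappa$. Passing to the real run costs a further $5\kappa$ by Step 1. This proves the bound on $\mu$.

Finally, none of $w^\circ(c_*)$, $f$ and $\|\nabla g\|$ depends on $b$. So for a retain-only unlearner, the ideal run and hence $\pi$ do not depend on $b$. ∎

#### Parts (b), (c) and (d)

An unlearner with budget $\gamma$ satisfies the hypothesis of Lemma A.2, by Markov's inequality. One that never exceeds $T-1$ queries satisfies it with $\gamma=0$. So (d) follows from the proof of (b).

For (b), take $b=1$ and $A=[(\varepsilon+\Delta)/s+s/2,\infty)$. This is the set on which the likelihood ratio of $\mathcal N(s,1)$ to $\mathcal N(0,1)$ is at least $e^{\varepsilon+\Delta}$. Lemma A.2 gives

$$\begin{aligned}\mathbb E\big[\mu(B_A)-e^\varepsilon\nu(B_A)\big]&\ge(1-\gamma)\,\mathcal N(s,1)(A)-e^\varepsilon\,\mathcal N(0,1)(A)-20\kappa e^\varepsilon\\&=(1-\gamma)\,\Gamma_s(\varepsilon+\Delta)-e^\varepsilon\zeta .\end{aligned}$$

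Some instance attains at least this average.

For (c), draw $b$ uniformly and take $A_b=\{x:bx>0\}$. The measure $\pi$ is the same for both signs, and $\pi(A_{1})+\pi(A_{-1})=|\pi|$. Averaging over $b$ as well as the keys and tags,

$$\begin{aligned}\mathbb E\big[\mu(B_{A_b})-\nu(B_{A_b})\big]&\ge(1-|\pi|)\,\Phi(s)+\tfrac12|\pi|-\tfrac12-13\kappa\\&\ge(1-\gamma)\big(\Phi(s)-\tfrac12\big)-\zeta .\end{aligned}$$

Again, some instance attains at least this average. ∎

### A.3 Corollary 4.3

*Part 1.* Let $\beta=\sqrt{2\ln(1/\delta)}/s$, so that $\Delta=\beta s^2$. By hypothesis, $\beta\ge\alpha+1$. Since $s\ge\sqrt\delta$ and $2\ln(1/\delta)\le1/\delta$, we also have $\beta\le1/\delta$. Hence $(\beta-1)R_\beta\le\beta^2s^2/2+1$, and Theorem 4.1 gives

$$D_\alpha(\mu\|\nu)\le e^{-\beta^2s^2/2}=\delta .$$

*Part 2.* We may assume $\gamma<1$. Apply Theorem 4.2 with $\zeta=\delta$ and $a_t\propto2^{-t}$ for $t\le T-2$. This sequence is admissible by the condition on $T$. By part (a), the resulting instances belong to the class.

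The function $u\ln u-u+1$ is nonnegative, and its derivative is at least $s$ for $u\ge e^s$. It therefore dominates $s(u-e^s)_+$, and so

$$s\,H_s(\mu\|\nu)\le\mathrm{KL}(\mu\|\nu)\le D_\alpha(\mu\|\nu)\le\delta .$$

Theorem 4.2(b) with $\varepsilon=s$ now gives

$$(1+e)\,\delta\ge s\,e^{-\Delta}\,\Gamma_s(s+\Delta).$$

Put $x=\Delta/s$. With $Y\sim\mathcal N(s^2/2,s^2)$,

$$\Gamma_s(s+\Delta)\ge(1-e^{-s})\Pr(Y\ge2s+\Delta)\ge\frac s2\big(1-\Phi(x+2)\big)\ge\frac{s}{2\sqrt{2\pi}}\,e^{-(x+3)^2/2}.$$

Since $e^{-\Delta}\ge e^{-x}$, we obtain

$$(1+e)\,\delta\ge\frac{e^{7/2}}{2\sqrt{2\pi}}\,s^2e^{-(x+4)^2/2}.$$

The constant on the right exceeds $1+e$. Therefore $x\ge\sqrt{2\ln(s^2/\delta)}-4$.

*Part 3.* Use the same instances. Pinsker's inequality gives $H_0(\mu\|\nu)\le\sqrt{\delta/2}$. For $s\le1$, we have $\Phi(s)-\frac12\ge s/3$. Theorem 4.2(c) then gives

$$1-\gamma\le\frac{3(\sqrt{\delta/2}+\delta)}{s}\le\frac{6\sqrt\delta}{s}.\qquad∎$$
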